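# Non-uniqueness of polynomial regression quantiles on an equally spaced design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample $\theta$-quantile of $n$ distinct values is non-unique exactly when $\theta n$ is an integer. We find what replaces this rule when a polynomial of fixed degree $p\ge1$ is fitted at $n$ equally spaced points. Let $\theta$ be rational with denominator $q$. For large $n$, the fit is unique for every data set if and only if $p+1$ is a prime which divides $n$, to a power not exceeding its power in $q$. For the other $n$, the probability of non-uniqueness is asymptotic to $c(n)n^{-p}$, where $c(n)$ is explicit, positive, periodic and free of the error law. Here the errors are independent and continuously distributed, with densities that near the quantile approach a common positive continuous limit. For irrational $\theta$ the probability is $O(n^{-p-1})$, but it need not vanish.

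*Keywords and phrases:* Local polynomial estimation; quantile regression; uniqueness; local limit theorem; integer-valued polynomials.

## 1 Introduction

We study the polynomials of degree at most $p$ that minimize the Koenker and Bassett (1978) criterion over $n$ equally spaced points. This is local polynomial quantile estimation in one window of a regular fixed design, and also quantile estimation of a polynomial trend. Kukush *et al.* (2005) investigate the consistency and asymptotic normality of constrained versions of the local estimator. For $p=0$ they describe the whole set of minimizers. It is an interval between two order statistics if $\theta n$ is an integer and a point otherwise, and their proof of asymptotic normality accordingly separates rational from irrational $\theta$. For $p\ge1$ they take an arbitrary measurable minimizer. We ask when, and how often, there is more than one to choose from.

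The answer is again arithmetical. For example, the least absolute deviations line is unique for every data set if $n\equiv2\pmod4$. For the other $n$ it is non-unique with probability asymptotic to $2/n$, for any i.i.d. errors with a positive continuous density. For degree $p\geq1$ and rational $\theta$, arbitrarily large sample sizes that guarantee uniqueness exist only if $p+1$ is a prime dividing the denominator of $\theta$.

Koenker and Bassett (1978) give a condition for uniqueness in a given sample. General criteria for uniqueness in discrete $L_1$ approximation can be found in Pinkus (1989), and our Lemma 1 is of this standard kind. Work on distribution theory has tended to exclude lattice behaviour by assumption; see the non-lattice condition of Chernozhukov and Fernández-Val (2011) and the Cramér-type Condition X1 of Portnoy (2012). We know of no earlier evaluation of the probability of non-uniqueness for polynomial fits, and of no classification of the sample sizes that rule it out.

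Our starting point is the finite-sample density of Koenker and Bassett. As in Portnoy (2012), we combine it with a local normal approximation and the Cauchy–Binet formula. The resulting squared-determinant weights on the interpolated observations are known; see also Knight (2008). Here the approximation has to hold at each single lattice point, since non-uniqueness is decided on the boundary of the optimality region. A related lattice count, for fair signs with vanishing moments, is due to Freiman and Litsyn (1999).

Section 2 contains the conditions and the results, Section 3 the proofs, and Section 4 some remaining questions.

## 2 The set of minimizers and its asymptotic properties

### 2.1 The model

Fix $p\ge1$ and $\theta\in(0,1)$. After an affine change of the covariate, the design points are $1,\dots,n$, where $n\ge p+1$. Let $\mathcal P$ be the space of real polynomials of degree at most $p$, and let $\rho_\theta(y):=\theta y^++(1-\theta)y^-$. Put

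$$H(b):=\sum_{i=1}^n\rho_\theta(Y_i-b(i)),\qquad \mathcal M:=\operatorname*{arg\,min}_{b\in\mathcal P}H(b).$$

The function $H$ is convex, piecewise linear and coercive, so $\mathcal M$ is a nonempty compact polytope. The laws of the $Y_i$ may depend on $n$.

**Condition (i).** *The variables $Y_1,\dots,Y_n$ are independent and have continuous distribution functions.*

**Condition (ii).** *There are $\delta>0$, a positive continuous function $f$ on $[-\delta,\delta]$, and polynomials $\beta_n\in\mathcal P$, such that $Y_i-\beta_n(i)$ has a density $f_i$ on $[-\delta,\delta]$ and, as $n\to\infty$,*

$$\max_i\sup_{|y|\le\delta}|f_i(y)-f(y)|\to0,\qquad \max_i|P(Y_i\le\beta_n(i))-\theta|\to0 .$$

Condition (ii) holds for a polynomial trend with i.i.d. errors whose density is positive and continuous near their $\theta$-quantile.

It also holds in a shrinking window around a target point $x^*$, with $n$ the number of points in the window, under conditions (i) and (ii)\* of Kukush *et al.* (2005). One then takes $\beta_n$ to be the constant $Q(\theta,x^*)$, the conditional quantile at $x^*$. Neither a tail condition nor undersmoothing is needed. If the grid fills the window, then by (10) below $\mathcal M$ lies in their parameter set $\Theta_n$ except with exponentially small probability. So that constraint changes the probabilities below only by exponentially small amounts.

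### 2.2 The law of the set of minimizers

Let $m(i):=\big(\binom i0,\dots,\binom ip\big)^\top$. We identify $\mathcal P$ with $\mathbb R^{p+1}$ through $b(i)=b\cdot m(i)$. Then $\mathbb Z^{p+1}$ corresponds to the set $\mathcal P_{\mathbb Z}$ of polynomials in $\mathcal P$ that take integer values on $\mathbb Z$.

For a finite set or tuple $J$, let $V(J)$ be the product of the distances between all pairs of its entries, and let $\omega_J(x):=\prod_{j\in J}(x-j)$. Empty products equal 1. The letter $B$ always denotes a subset of $\{1,\dots,n\}$ with $p+1$ elements. Denote

$$G:=\prod_{k=0}^pk!,\qquad D(B):=|\det(m(k))_{k\in B}|=\frac{V(B)}G,\qquad A(g):=\sum_{i=1}^ng(i),$$

$$\Gamma:=\sum_{i=1}^nm(i)m(i)^\top,\qquad Z_n:=\det\Gamma=\sum_BD(B)^2\asymp n^{(p+1)^2}.$$

For $J\subset\{1,\dots,n\}$ with $|J|\le p+1$, let $\nu(J)$ be the number of vectors $a\in(0,1)^J$ such that

$$\sum_{j\in J}a_jg(j)\equiv\theta A(g)\pmod 1\quad\text{for all }g\in\mathcal P_{\mathbb Z}.\tag1$$

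Thus $\nu(J)$ counts quadrature rules modulo 1 with nodes $J$.

Let $\mathcal J$ be the set of those $i$ for which $b(i)=Y_i$ for *every* $b\in\mathcal M$. Lemma 2 shows that under Condition (i), almost surely,

$$\dim\mathcal M=p+1-|\mathcal J|,$$

and $\mathcal M$ has a unique element $\hat b$ with the smallest coefficient of $x^p$. Let $b^\circ$ be the minimizer of $E[H(b)-H(0)]$, which under our conditions is unique for large $n$.

**Theorem 1.** *Assume Conditions (i) and (ii). The following hold as $n\to\infty$, uniformly over $J\subset\{1,\dots,n\}$ with $|J|\le p+1$.*

*(a) We have*

$$P(\mathcal J=J)=(1+o(1))\,\frac{\nu(J)}{Z_n}\sum_{B\supseteq J}D(B).\tag2$$

*(b) Let $\nu(J)>0$. Given $\mathcal J=J$, the law of $\Gamma^{1/2}(\hat b-b^\circ)$ converges in total variation to $N\big(0,\theta(1-\theta)f(0)^{-2}I_{p+1}\big)$.*

*(c) Let $\nu(J)>0$ and $|J|=p$. Given $\mathcal J=J$, we have $\mathcal M=\{\hat b+t\omega_J:0\le t\le\tau\}$, where $\tau f(0)\sum_{i=1}^n|\omega_J(i)|$ converges in law to a standard exponential variable.*

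The error in (2) is relative, so the formula applies to rare events as well. Its main term does not involve the law of the observations. Formally putting $p=0$ and $J=\emptyset$, the main term becomes the indicator of $\theta n\in\mathbb Z$.

**Corollary 1.** *Assume Conditions (i) and (ii), and let $1\le k\le p+1$. Then*

$$P(\dim\mathcal M\ge k)=O\big(n^{-k(2p+1-k)/2}\big).$$

*If $\theta$ is rational with denominator $q$, this order is exact along the multiples of $q\,(p+1)!$.*

### 2.3 The case of rational $\theta$

Let $q$ be the denominator of $\theta$ in lowest terms. Write $v_\ell(\cdot)$ for the exponent of the prime $\ell$ in an integer. We call $n$ *exceptional* if

$$p+1\text{ is prime}\quad\text{and}\quad1\le v_{p+1}(n)\le v_{p+1}(q).\tag3$$

For $J\in\mathbb Z^p$ let $d_J:=\gcd\{\omega_J(i):i\in\mathbb Z\}$. This number divides $p!$, which is the $p$th difference of $\omega_J$. With $N:=q\,p!$, define

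$$\mathfrak S(n):=\frac1{N^p}\sum_{J\in\{1,\dots,N\}^p}d_J\,I\big(qd_J\text{ divides }A(\omega_J)\big),$$

$$K_p:=(p+1)\,\frac{\int_{[0,1]^{p+1}}V(t_1,\dots,t_p)\,V(t_0,\dots,t_p)\,dt}{\int_{[0,1]^{p+1}}V(t_0,\dots,t_p)^2\,dt}.$$

The summand of $\mathfrak S(n)$ depends only on $J$ modulo $N$ and on $n$ modulo $N^2$. In particular $\mathfrak S$ is periodic.

**Theorem 2.** *Let $\theta$ be rational.*

*(a) If $n$ is exceptional, then the minimizer is unique for every data vector in $\mathbb R^n$.*

*(b) If $n$ is not exceptional, then $\mathfrak S(n)\ge N^{-p}$. Under Conditions (i) and (ii), as $n\to\infty$ through such values,*

$$P(\dim\mathcal M\ge1)\sim\chi_n\,\frac{K_p\,\mathfrak S(n)}{n^p},\tag4$$

*where $\chi_n=1/2$ if $p=1$ and $q$ divides $n$, and $\chi_n=1$ otherwise. For any target point $x^*$, which may depend on $n$, the probability that $b(x^*)$ is not constant on $\mathcal M$ has the same asymptotics.*

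*(c) For all $n\ge n_0(p,\theta)$, the minimizer is unique for every data vector if and only if $n$ is exceptional.*

We have $K_1=4$ and $K_2=120/7$. For the median, the asymptotic probabilities of non-uniqueness are as follows.

| | $n\equiv0\pmod 4$ | $n$ odd | $n\equiv2\pmod4$ |
|---|---|---|---|
| $p=1$ | $2/n$ | $2/n$ | $0$ |
| $p=2$ | $180/(7n^2)$ | $90/(7n^2)$ | $60/(7n^2)$ |

A quartic fit at $\theta=0.9$ is always unique if $n$ is divisible by 5 but not by 25. For a cubic fit at a given rational $\theta$, no large $n$ guarantees uniqueness.

### 2.4 The case of irrational $\theta$

For $p=0$ an irrational $\theta$ ensures uniqueness. For $p\ge1$ it does not. Let $R(n)$ be the number of pairs of integers $(u,v)$ with

$$3uv=n^2-1,\qquad1\le u,v\le n-1,\qquad u\equiv v\equiv n+1\pmod2 .$$

**Theorem 3.** *Let $\theta$ be irrational, and assume Conditions (i) and (ii). Then $\dim\mathcal M\le(p+1)/2$ almost surely, and $P(\dim\mathcal M\ge1)=O(n^{-p-1})$. Moreover, as $n\to\infty$:*

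*(a) For $p=1$, $P(\dim\mathcal M\ge1)$ is zero for even $n$ and asymptotic to $3/n^2$ for odd $n$.*

*(b) For $p=2$, $P(\dim\mathcal M\ge1)\asymp R(n)\,n^{-4}$.*

*(c) For $p=3$, $P(\dim\mathcal M=2)$ is zero unless $n^2-3y^2=1$ for an integer $y$. Along these values $n=7,26,97,362,\dots$ it has exact order $n^{-7}$.*

In (b), $R(n)=0$ if 3 divides $n$. If $n\equiv2\pmod3$, the pair $(n-1,(n+1)/3)$ shows that $R(n)\ge1$.

## 3 Proofs

Positive constants $c,C$ may depend on $p,\theta,\delta,f$, but not on $n$, $B$ or $J$. Put $T:=\theta\sum_{i=1}^nm(i)$. Then (1) says that $\sum_{j\in J}a_jm(j)\equiv T$ modulo $\mathbb Z^{p+1}$.

We call $J$ *admissible* if $\theta A(g)\in\mathbb Z$ for every $g\in\mathcal P_{\mathbb Z}$ that vanishes on $J$. For $|J|=p$ these $g$ are the integer multiples of $\omega_J/d_J$, so admissibility means

$$\theta A(\omega_J)/d_J\in\mathbb Z.\tag5$$

**Lemma 1.** *If the minimizer is non-unique for some data vector, then some $p$-element set $J\subset\{1,\dots,n\}$ is admissible.*

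*Proof.* Take $b$ in the relative interior of an edge of $\mathcal M$. Let $u$ be the direction of the edge, and let $J:=\{i:Y_i=b(i)\}$.

The summands of $H$ are convex and their sum is constant on the edge, so each is affine there. Hence $u$ vanishes on $J$, and $|J|\le p$. On the affine space of polynomials that agree with $b$ on $J$, the function $H$ is affine near its minimizer $b$, and hence constant near $b$. As $b$ lies on an edge, this space has dimension at most one. Thus $|J|=p$ and $u$ is a multiple of $\omega_J$.

The derivative along the edge is zero, that is,

$$\theta A(\omega_J)=\sum_iI(Y_i<b(i))\,\omega_J(i).$$

The right-hand side is a multiple of $d_J$, which gives (5). $\square$

Let $b_B\in\mathcal P$ interpolate the observations in $B$. Define $S_B$ and $a^B=(a_k)_{k\in B}$ by

$$S_B:=\sum_{i\notin B}I(Y_i<b_B(i))\,m(i),\qquad T-S_B=\sum_{k\in B}a_km(k).$$

Let $\mathcal C_B$ be the half-open cube whose $k$th factor is $(0,1]$ if $\omega_{B\setminus\{k\}}(k)>0$, and $[0,1)$ otherwise.

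**Lemma 2.** *Suppose that no element of $\mathcal P$ interpolates $p+2$ observations, which holds almost surely under Condition (i). Then $a^B\in\mathcal C_B$ for exactly one $B$. For this set, $\hat b=b_B$ and $\mathcal J=\{k\in B:0<a_k<1\}$. The affine hull of $\mathcal M$ consists of all elements of $\mathcal P$ that interpolate the observations in $\mathcal J$.*

*Proof.* The local affinity used in Lemma 1 shows that every vertex of $\mathcal M$ is some $b_B$. For small $u\in\mathcal P$,

$$H(b_B+u)-H(b_B)=\sum_{k\in B}\big(u(k)^+-a_ku(k)\big).$$

The values $u(k)$, $k\in B$, are free coordinates. So $b_B\in\mathcal M$ if and only if $a^B\in[0,1]^B$. In that case the increment vanishes exactly when

- $u(k)=0$ for those $k$ with $0<a_k<1$,
- $u(k)\ge0$ for those $k$ with $a_k=1$,
- $u(k)\le0$ for those $k$ with $a_k=0$.

This identifies $\mathcal J$ and the affine hull. It also shows that $b_B$ is a vertex, with one edge in direction $\pm\omega_{B\setminus\{k\}}$ for each $k$ with $a_k\in\{0,1\}$.

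The coefficient of $x^p$ is therefore non-constant on every edge. So it has a unique minimizer on $\mathcal M$, namely the only vertex from which it increases along all edges. It increases along all edges at $b_B$ precisely when $a^B\in\mathcal C_B$. $\square$

Let $\bar\nu(J):=\sum_{J'\subseteq J}\nu(J')$. This is the number of solutions of (1) in $[0,1)^J$.

**Lemma 3.** *Let $|J|\le p+1$. If $J$ is not admissible, then $\bar\nu(J)=0$. If $J$ is admissible, then*

$$(p!)^{-|J|}\,V(J)\le\bar\nu(J)\le V(J),$$

*and if in addition $|J|=p$, then $\bar\nu(J)=d_JV(J)/G$.*

*Proof.* The homomorphism $a\mapsto\sum_ja_jm(j)$ from $(\mathbb R/\mathbb Z)^J$ to $(\mathbb R/\mathbb Z)^{p+1}$ is dual to the restriction map $r:\mathcal P_{\mathbb Z}\to\mathbb Z^J$. Its image is the annihilator of $\ker r$, so it contains $T$ if and only if $J$ is admissible. Its kernel has $[\mathbb Z^J:r(\mathcal P_{\mathbb Z})]$ elements.

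Let $\Lambda:=r(\mathbb Z[x]\cap\mathcal P)$. By division with remainder by $\omega_J$, the lattice $\Lambda$ is generated by the restrictions of $1,x,\dots,x^{|J|-1}$. Its index in $\mathbb Z^J$ is thus $V(J)$. The two bounds follow from $\Lambda\subset r(\mathcal P_{\mathbb Z})\subset\Lambda/p!$.

For $|J|=p$, the index of $r(\mathcal P_{\mathbb Z})$ is the greatest common divisor of the maximal minors of $(m(j))_{j\in J}$. The vectors $m(i)$, $i\in\mathbb Z$, generate $\mathbb Z^{p+1}$. So the index is also the greatest common divisor of the determinants obtained by appending a column $m(i)$. These determinants are $\pm V(J)\omega_J(i)/G$. $\square$

**Lemma 4.** *There exists $J\in\mathbb Z^p$ such that $qd_J$ divides $A(\omega_J)$ if and only if $n$ is not exceptional.*

*Proof.* For each prime $\ell$ we need

$$v_\ell(A(\omega_J))\ge v_\ell(q)+v_\ell(d_J).\tag6$$

This is automatic if $\ell\nmid q$, and it depends only on $J$ modulo $\ell^{v_\ell(N)}$. By the Chinese remainder theorem we can treat each prime separately.

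The polynomials $g_k(x):=x(x+1)\cdots(x+k-1)$, $0\le k\le p$, form a basis of $\mathbb Z[x]\cap\mathcal P$ over $\mathbb Z$, and

$$A(g_k)=\frac{n(n+1)\cdots(n+k)}{k+1}.$$

Put $\lambda_k:=v_\ell(A(g_k))$ and $\lambda:=\min_{k\le p}\lambda_k$. Then $v_\ell(A(g))\ge\lambda$ for all $g\in\mathbb Z[x]\cap\mathcal P$.

Suppose that $\lambda_k=\lambda$ for some $k<p$. If $g\in\mathbb Z[x]$ has degree less than $p$ and $v_\ell(A(g))=\lambda$, then one of $A(xg)$ and $A((x-1)g)$ has valuation $\lambda$, because their difference is $A(g)$. Starting from $g_k$, we thus reach a monic $g$ of degree $p-1$ with integer roots and $v_\ell(A(g))=\lambda$. Now

$$A((x-j)g)=A(xg)-jA(g)$$

can be made divisible by any power of $\ell$ through the choice of $j\in\mathbb Z$. So (6) is solvable.

It remains to see when the minimum is attained only at $k=p$. If $\ell\nmid n$, then $\lambda_0=0$ is minimal. If $\ell\mid n$, then

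$$\lambda_k=v_\ell(n)\ \text{ for }k<\ell-1,\qquad\lambda_{\ell-1}=v_\ell(n)-1,$$

and for every $k$,

$$\lambda_k\ge v_\ell(n)+v_\ell(k!)-v_\ell(k+1)\ge v_\ell(n)-1 .$$

So the only remaining case is $\ell=p+1$ with $\ell\mid n$. In that case $v_\ell(A(\omega_J))=v_\ell(n)-1$ for every $J$, since $\omega_J$ is monic. Also $v_\ell(d_J)=0$, since $d_J$ divides $p!$. Hence (6) is unsolvable exactly when $v_\ell(n)\le v_\ell(q)$. $\square$

Denote $|b|_n^2:=\sum_{i=1}^nb(i)^2=b^\top\Gamma b$, and let $\|\cdot\|$ be the Euclidean norm. By Markov's inequality for polynomials and the equivalence of norms on $\mathcal P$, for large $n$,

$$\max_{[1,n]}|b'|\le\frac Cn\max_{[1,n]}|b|,\qquad\max_{[1,n]}|b|\le\frac Cn\sum_{i=1}^n|b(i)|\le\frac{C|b|_n}{\sqrt n}.\tag7$$

The last bound gives the first inequality below, and the second holds for any real $z_i$ by the definition of $\Gamma$:

$$\|\Gamma^{-1/2}m(i)\|\le\frac C{\sqrt n},\qquad\Big\|\Gamma^{-1/2}\sum_{i=1}^nz_im(i)\Big\|^2\le\sum_{i=1}^nz_i^2.\tag8$$

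Let $\langle y\rangle$ be the distance from $y$ to $\mathbb Z$. Put $W(g):=\sum_{i=1}^n\langle g(i)\rangle^2$ and $\kappa:=1/(p+2)$.

**Lemma 5.** *For large $n$, if $g\in\mathcal P$ and $W(g)\le n^\kappa$, then $W(g)=|g-g_*|_n^2$ for some $g_*\in\mathcal P_{\mathbb Z}$.*

*Proof.* At most $Cn^\kappa$ design points have $\langle g(i)\rangle\ge2^{-p-1}$. So there is a run of $L\ge cn^{1-\kappa}$ consecutive design points with $\langle g(i)\rangle<2^{-p-1}$. On this run, the $(p+1)$th differences of the integers nearest to $g(i)$ are integers of modulus less than 1, and hence vanish. These nearest integers are therefore the values of some $g_*\in\mathcal P_{\mathbb Z}$.

The polynomial $u:=g-g_*$ satisfies $|u|<1/4$ on the run. Applying (7) to the run and extrapolating, we get $\max_{[1,n]}|u|\le C(n/L)^p\le Cn^{\kappa p}$. Hence $|u'|\le Cn^{\kappa p-1}=Cn^{-2\kappa}$ on $[1,n]$.

If $|u|$ exceeded $1/2$ somewhere in $[1,n]$, then $1/4\le|u|\le1/2$ would hold on a subinterval of length at least $cn^{2\kappa}$. This would give $W(g)\ge cn^{2\kappa}$, a contradiction for large $n$. So $\langle g(i)\rangle=|u(i)|$ for all $i$. $\square$

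**Lemma 6.** (*Local limit theorem*) *Let $\xi_i$, $i\notin B$, be independent Bernoulli variables with means $r_i\in[\varepsilon,1-\varepsilon]$, where $\varepsilon>0$ is fixed. Put $S:=\sum_{i\notin B}\xi_im(i)$ and $y_s:=\Gamma^{-1/2}(s-ES)$ for $s\in\mathbb Z^{p+1}$.*

*(a) For large $n$, $\sqrt{Z_n}\,P(S=s)\le C_\varepsilon e^{-\|y_s\|}$.*

*(b) If $\max_i|r_i-\theta|\to0$, then $\sup_s|\sqrt{Z_n}\,P(S=s)-\varphi(y_s)|\to0$, where $\varphi$ is the density of $N(0,\theta(1-\theta)I_{p+1})$.*

*The set $B$ and the means $r_i$ may vary with $n$.*

*Proof.* By Fourier inversion,

$$P(S=s)=\int_{\mathbb R^{p+1}/\mathbb Z^{p+1}}E\,e^{2\pi\mathrm i\,g\cdot(S-s)}\,dg.$$

We have $|1-r+re^{2\pi\mathrm iy}|^2=1-4r(1-r)\sin^2\pi y$, and only $p+1$ indices are omitted from $S$. So the integrand has modulus at most $Ce^{-cW(g)}$, with constants depending on $\varepsilon$. The region $W(g)>n^\kappa$ thus contributes $o(Z_n^{-1/2})$.

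By Lemma 5 and (7), for large $n$ the remaining region is the one-to-one image of the ball $|g|_n^2\le n^\kappa$, and on this ball $W(g)=|g|_n^2$. Substituting $g=\Gamma^{-1/2}w$ gives, uniformly in $s$,

$$\sqrt{Z_n}\,P(S=s)=\int_{\|w\|^2\le n^\kappa}e^{-2\pi\mathrm i\,w\cdot y_s}\,E\,e^{2\pi\mathrm i\,w\cdot\Gamma^{-1/2}(S-ES)}\,dw+o(1).\tag9$$

The integrand is dominated by $Ce^{-c\|w\|^2}$. Under the assumption of (b), Lindeberg's theorem and (8) show that $\Gamma^{-1/2}(S-ES)$ converges in law to the normal distribution with density $\varphi$. Dominated convergence proves (b).

Relation (9) also gives $\sqrt{Z_n}\,P(S=s)\le C_\varepsilon$. For $y_s\ne0$ take $g:=\Gamma^{-1/2}y_s/\|y_s\|$, so that $|g|_n=1$. Let $\tilde P$ be the law tilted by $e^{g\cdot S}$. Then

$$P(S=s)=e^{-\|y_s\|}\,E\,e^{g\cdot(S-ES)}\,\tilde P(S=s).$$

The expectation is at most $e^{1/8}$ by Hoeffding's lemma. Under $\tilde P$ the $\xi_i$ are independent, and by (7) their means lie in $[\varepsilon/2,1-\varepsilon/2]$ for large $n$. So $\sqrt{Z_n}\,\tilde P(S=s)\le C_{\varepsilon/2}$, which proves (a). $\square$

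**Proof of Theorem 1.** There are four steps.

*1. Centering and localization*

Subtracting $\beta_n$ from the data, we may assume that $\beta_n=0$. Let $F_i$ be the distribution function of $Y_i$. The convex function $E[H(b)-H(0)]$ has gradient

$$\mu(b):=\sum_{i=1}^n\big(F_i(b(i))-\theta\big)m(i).$$

On the set $\mathcal K:=\{b:\max_i|b(i)|\le\delta\}$, Condition (ii) gives, for large $n$,

$$(\mu(b)-\mu(\tilde b))\cdot(b-\tilde b)\ge c|b-\tilde b|_n^2 .$$

By (8), $\|\Gamma^{-1/2}\mu(0)\|=o(\sqrt n)$. By (7), $\mathcal K$ contains the ball $|b|_n\le\eta\sqrt n$ for small fixed $\eta>0$. It follows that $b^\circ$ is unique, that $|b^\circ|_n=o(\sqrt n)$, and that $\max_i|b^\circ(i)|\to0$.

Now subtract $b^\circ$ too, and decrease $\delta$. Condition (ii) continues to hold with the same $f$. We may thus assume that $b^\circ=0$, that $\mu(0)=0$, and that $F_i\in[\varepsilon,1-\varepsilon]$ on $[-\delta,\delta]$.

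On the sphere $|b|_n=\eta\sqrt n$ we have $E[H(b)-H(0)]\ge c\eta^2n$. The $i$th summand of $H(b)-H(0)$ is bounded by $|b(i)|$, and $|H(b)-H(\tilde b)|\le\sqrt n\,|b-\tilde b|_n$. Apply Hoeffding's inequality on a net of the sphere whose cardinality is bounded in $n$. It shows that $H>H(0)$ on the whole sphere, except with exponentially small probability. By convexity,

$$P\Big(\sup_{b\in\mathcal M}|b-b^\circ|_n\ge\eta\sqrt n\Big)\le C_\eta e^{-c_\eta n}.\tag{10}$$

*2. One interpolation set and one lattice point*

Let $a\in\mathcal C_B$ be such that $s:=T-\sum_{k\in B}a_km(k)$ belongs to $\mathbb Z^{p+1}$. Put $\mathcal E(B,a):=\{S_B=s\}$. We claim that, uniformly in such pairs,

$$P(\mathcal E(B,a))=(1+o(1))\,D(B)/Z_n.\tag{11}$$

It suffices to prove this along an arbitrary sequence of pairs.

On $\mathcal E(B,a)$ we have $b_B\in\mathcal M$ almost surely. By (10), the part of this event with $b_B\notin\mathcal K$ has probability $o(1/Z_n)$. This is negligible, since $D(B)\ge1$.

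On $\mathcal K$ the vector $b_B$ has density $D(B)\prod_{k\in B}f_k(b(k))$, and it is independent of the observations outside $B$. Put $S(b):=\sum_{i\notin B}I(Y_i<b(i))m(i)$ and substitute $b=\Gamma^{-1/2}w$. Then

$$P(\mathcal E(B,a),\,b_B\in\mathcal K)=\frac{D(B)}{Z_n}\int_{\Gamma^{1/2}\mathcal K}\ \prod_{k\in B}f_k(b(k))\ \sqrt{Z_n}\,P(S(b)=s)\,dw.\tag{12}$$

We have

$$s-ES(b)=-\mu(b)+\sum_{k\in B}\big(F_k(b(k))-a_k\big)m(k).$$

So by (8) the vector $y_s$ of Lemma 6 equals $-\Gamma^{-1/2}\mu(b)+O(n^{-1/2})$.

On $\mathcal K$ we have $\mu(b)\cdot b\ge c|b|_n^2$, and hence $\|\Gamma^{-1/2}\mu(b)\|\ge c\|w\|$. By Lemma 6(a), the integrand in (12) is at most $Ce^{-c\|w\|}$.

For fixed $w$, we have $\max_i|b(i)|\to0$ and $F_i(b(i))-F_i(0)=(f(0)+o(1))b(i)$ uniformly in $i$. Hence $y_s\to-f(0)w$ by (8). By Lemma 6(b), the integrand converges to

$$f(0)^{p+1}\varphi(f(0)w),\tag{13}$$

which is a probability density. By domination the convergence holds in $L_1$, and (11) follows.

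*3. Parts (a) and (b)*

By Lemma 2, the events $\mathcal E(B,a)$ partition the sample space up to a null set. The event $\{\mathcal J=J\}$ is the union of those with $B\supseteq J$ for which $J$ is the set of non-integer coordinates of $a$. Each factor of $\mathcal C_B$ contains exactly one integer, so there are $\nu(J)$ such vectors $a$ for each $B\supseteq J$. Summing (11) gives (2).

The $L_1$ convergence to (13) proves the limit in (b) conditionally on each $\mathcal E(B,a)$, uniformly. It therefore holds conditionally on any union of these events.

*4. Part (c)*

Let $|J|=p$, and consider an event $\mathcal E(B,a)$ from the above union. By the proof of Lemma 2, $\mathcal M$ is a segment from $b_B$ in direction $\omega_J$. It ends when the polynomial first meets an observation outside $B$, since the slope of $H$ then increases strictly.

Fix $z>0$ and put $t:=z/(f(0)\sum_i|\omega_J(i)|)$. Up to a null set, $\tau>t$ means that no $Y_i$ with $i\notin B$ lies between $b_B(i)$ and $b_B(i)+t\omega_J(i)$. By (7), $\max_i|t\omega_J(i)|=O(1/n)$.

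Insert this requirement into the probability under the integral in (12). For fixed $w$, the requirement has probability tending to $e^{-z}$. Conditionally on it, the indicators in $S(b)$ remain independent and their means change by $O(1/n)$. By (8) this changes $y_s$ by $O(n^{-1/2})$. So the integrand converges to $e^{-z}$ times (13), under the same dominating function. Thus $P(\tau>t\mid\mathcal E(B,a))\to e^{-z}$ uniformly. $\square$

**Proof of Corollary 1.** Put $r:=p+1-k$ and $e_k:=\binom{p+1}2-\binom r2=k(2p+1-k)/2$. Denote

$$\Sigma_k:=\frac1{Z_n}\sum_BD(B)\sum_{J\subset B,\ |J|=r}\bar\nu(J).$$

A solution of (1) in $[0,1)^B$ with at least $k$ zero coordinates is counted in the inner sum at least once and at most $2^{p+1}$ times. Other solutions are not counted. So (11) gives $P(\dim\mathcal M\ge k)\asymp\Sigma_k$.

By Lemma 3, $\bar\nu(J)\le n^{\binom r2}$. Also $\sum_BD(B)/Z_n\le Cn^{-\binom{p+1}2}$. Hence $\Sigma_k\le Cn^{-e_k}$.

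For $j\le p$, the sum $(p+1)!\sum_{i=1}^n\binom ij$ is a polynomial in $n$ with integer coefficients and no constant term. So if $q\,(p+1)!$ divides $n$, then $T\in\mathbb Z^{p+1}$ and every $J$ is admissible. Lemma 3 then gives $\bar\nu(J)\ge cV(J)\ge cD(B)n^{-e_k}$ for $J\subset B$ with $|J|=r$. Thus $\Sigma_k\ge cn^{-e_k}$. $\square$

**Proof of Theorem 2.**

*1. Exceptional sample sizes*

For rational $\theta$, condition (5) says that $qd_J$ divides $A(\omega_J)$. Part (a) follows from Lemmas 1 and 4. Lemma 4 also gives $\mathfrak S(n)\ge N^{-p}$ for non-exceptional $n$.

*2. The asymptotic formula*

Apply the Bonferroni inequalities to the number of solutions of (1) in $[0,1)^B$ that have a zero coordinate. By (11),

$$(1+o(1))(\Sigma_1-\Sigma_2)\le P(\dim\mathcal M\ge1)\le(1+o(1))\Sigma_1 .$$

By Lemma 3, $\Sigma_1=\sum_{|J|=p}\pi(J)$, where

$$\pi(J):=I(J\text{ is admissible})\ \frac{d_J\,V(J)^2\sum_{i=1}^n|\omega_J(i)|}{\sum_BV(B)^2}\le Cn^{-2p}.\tag{14}$$

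Pass to ordered tuples, and split the sum over $J$ into residue classes modulo $N$. On each class $d_J$ and admissibility are constant, and what remains is a Riemann sum. This gives

$$n^p\,\Sigma_1=K_p\,\mathfrak S(n)+o(1).$$

If $p\ge2$, then $\Sigma_2=O(n^{-(2p-1)})=o(n^{-p})$, and (4) follows.

If $p=1$ and $q\nmid n$, then the empty set is not admissible. So $\Sigma_2=0$, and (4) follows again.

If $p=1$ and $q\mid n$, then (5) does not depend on $J$. For non-exceptional $n$ we therefore have $T\in\mathbb Z^2$ and $\mathfrak S(n)=1$. In this case $\nu(\emptyset)=1$ and $\nu(\{j\})=0$ for all $j$. So (2) gives

$$P(\dim\mathcal M\ge1)\sim\frac{\sum_{j<k}(k-j)}{\sum_{j<k}(k-j)^2}=\frac2n .$$

This is (4), because $K_1=2\cdot\frac{1/3}{1/6}=4$.

By Lemma 2, if $\dim\mathcal M\ge1$, then $b(x^*)$ is constant on $\mathcal M$ only when $x^*\in\mathcal J$. This event has probability at most $(1+o(1))\sum_{J\ni x^*}\pi(J)=O(n^{-p-1})$, which completes (b). Part (c) follows from (a) and from (b) applied to i.i.d. normal observations.

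*3. The entries of the table*

For $p=1$, $\theta=1/2$ and odd $n$, the number $A(x-j)=n(n+1)/2-nj$ is even for exactly one parity of $j$. So $\mathfrak S(n)=1/2$.

For $p=2$, integration over the two gaps between the ordered points gives $1/63$ and $1/360$ for the two integrals in $K_2$. Thus $K_2=120/7$. Let $J=(j,k)$, and consider in turn $n\equiv0\pmod4$, $n$ odd, and $n\equiv2\pmod4$.

If $j\equiv k\pmod2$, then $d_J=1$, and $\omega_J(i)$ is odd exactly when $i\not\equiv j\pmod2$. The admissible fractions of these pairs are $1,\frac12,0$.

If $j\not\equiv k\pmod 2$, then $d_J=2$, and $\omega_J(i)/2$ is odd exactly when $i\not\equiv j,k\pmod4$. The admissible fractions are $1,\frac12,\frac12$.

Hence $\mathfrak S(n)=\frac32,\frac34,\frac12$ in the three cases. $\square$

**Proof of Theorem 3.**

*1. General degree*

For irrational $\theta$, a set $J$ is admissible if and only if $A(g)=0$ for all $g\in\mathcal P$ that vanish on $J$. If $2|J|\le p$, then $g=\omega_J^2$ violates this. By Lemmas 2 and 3, $|\mathcal J|\ge(p+1)/2$ almost surely, which is the bound on the dimension.

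As a function of $(j_1,\dots,j_p)$, the sum $A(\omega_J)$ is a polynomial of degree $p$ in which $j_1\cdots j_p$ has coefficient $\pm n$. It therefore has at most $pn^{p-1}$ zeros in $\{1,\dots,n\}^p$. By (14), $\Sigma_1=O(n^{-p-1})$.

*2. Degrees one, two and three*

In each case below, the proper subsets of $J$ are too small to be admissible. So $\nu(J)=\bar\nu(J)$. Put $\bar x:=(n+1)/2$.

For $p=1$, the set $\{j\}$ is admissible if and only if $j=\bar x$, which requires odd $n$. Then the main term of (2) is

$$\frac{(n^2-1)/4}{n^2(n^2-1)/12}=\frac3{n^2}.$$

For $p=2$ and $J=\{j<k\}$,

$$A(\omega_J)=n\Big((j-\bar x)(k-\bar x)+\frac{n^2-1}{12}\Big).\tag{15}$$

Put $u:=2(\bar x-j)$ and $v:=2(k-\bar x)$. The admissible sets then correspond to the pairs counted by $R(n)$. For them $u,v>n/3$, so $V(J)\asymp n$. Also $\sum_i|\omega_J(i)|\asymp n^3$. By (14), each such set contributes a term of exact order $n^{-4}$.

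For $p=3$, the set $J=\{j<k\}$ is admissible if and only if $A((x-\bar x)\omega_J)=A(\omega_J)=0$. The first equation means that $j+k=2\bar x$. By (15), the second then becomes $n^2-3y^2=1$ with $y=k-j$. Conversely, a positive solution of this equation has $y\equiv n+1\pmod2$ and $y\le n-1$, so it yields one admissible set $J$. For this set $\nu(J)\asymp n$ by Lemma 3, while $\sum_{B\supset J}D(B)\asymp n^8$ and $Z_n\asymp n^{16}$. Now (2) gives the order $n^{-7}$. $\square$

## 4 Conclusion

On an equally spaced design, the rule that $\theta n$ be an integer extends to higher degrees as the congruence (1). For rational $\theta$ and large $n$, uniqueness is guaranteed exactly under the primality condition (3). Otherwise, under Conditions (i) and (ii), it fails with probability of order $n^{-p}$, with a constant that does not depend on the error law.

We have not made the threshold $n_0(p,\theta)$ explicit. For irrational $\theta$ and $p\ge3$, Theorem 1 reduces the exact order of the probability of non-uniqueness to a weighted count of the integer solutions of $A(\omega_J)=0$, and we have only bounded this count. Grids with missing points, kernel weights and several covariates lead to other lattices, and each would need its own version of Lemma 5.

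## References

[1] Chernozhukov, V. and Fernández-Val, I., 2011. Inference for extremal conditional quantile models, with an application to market and birthweight risks. *Review of Economic Studies*, **78**, 559-589.

[2] Freiman, G. and Litsyn, S., 1999. Asymptotically exact bounds on the size of high-order spectral-null codes. *IEEE Transactions on Information Theory*, **45**, 1798-1807.

[3] Knight, K., 2008. Asymptotics of the regression quantile basic solution under misspecification. *Applications of Mathematics*, **53**, 223-234.

[4] Koenker, R. and Bassett, G., 1978. Regression quantiles. *Econometrica*, **46**, 33-50.

[5] Kukush, A., Beirlant, J. and Goegebeur, Y., 2005. Nonparametric estimation of conditional quantiles. Preprint, K.U.Leuven.

[6] Pinkus, A., 1989. *On $L^1$-approximation*. Cambridge University Press, Cambridge.

[7] Portnoy, S., 2012. Nearly root-$n$ approximation for regression quantile processes. *Annals of Statistics*, **40**, 1714-1736.
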